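# Growth Limits for Root-n Convergence of the Robbins–Monro Scheme with Predetermined Gains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Robbins–Monro scheme is studied without projection or normalization, with scalar gains fixed in advance and with additive, independent normal noise. The regression function $f$ points towards a root at which its derivative is stable. The classical theorems require $f$ to grow at most linearly. This report determines how much faster $f$ may grow if both convergence with probability one and the rate $n^{-1/2}$ are to be kept.

In dimension two or more, let $|f(x)|\le |x|\,g(\log|x|)$ for large $|x|$, where $g$ is nondecreasing. Suitable gains exist for all such $f$ if and only if $\liminf g(u)/u<\infty$. The limit is thus $|x|\log|x|$. At the growth $Ma|x|\log|x|$, where $a$ is the restoring rate at the root, the best worst-case asymptotic mean square error is the classical one times a factor of exact order $1+M^2\log^+M$.

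For one given scalar function with symmetric and regular tails, the limit lies much higher. The rate can be kept if and only if

$$\int^\infty \frac{\log\log x}{x\,\log^2\big(|f(x)|/x\big)}\,dx=\infty .$$

When the integral diverges, gains designed for this function and noise level attain the classical optimal variance from every initial value. When it converges, no gain sequence keeps the rate from any initial value.

## TABLE OF CONTENTS.

1. The Algorithm
2. Earlier Boundedness Conditions
3. The Vector Case
4. The Scalar Case
5. Summary and Discussion
6. References

Appendices A, B and C

## 1. THE ALGORITHM.

Ljung (1974) splits the convergence problem for a recursive stochastic algorithm into a noise condition, a stability condition and a boundedness condition. The last one is usually met by a linear bound on the regression function or by a projection. The subject of this report is how far the linear bound can be relaxed when only the gains may be chosen and the usual rate of convergence is required.

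This chapter states the problem, and Chapter 2 reviews earlier work. Chapter 3 finds the growth limit for classes of vector valued functions. Chapter 4 finds it for a single scalar function. Chapter 5 discusses the scope of the results. Three longer proofs are placed in the appendices.

### 1.1. Assumptions.

Consider

$$x_n=x_{n-1}+\gamma_n\,[f(x_{n-1})+e_n],\qquad x_n\in R^m . \tag{1.1}$$

The initial value $x_0$ and the gains $\gamma_n>0$ are deterministic. No monotonicity or summability of the gains is assumed. The variables $e_n$ are independent and $N(0,\sigma^2I)$, with $\sigma>0$.

The root is placed at the origin. Moving it is the same as changing $x_0$, so gains that work for every $x_0$ need no knowledge of the root. For a given $a>0$ it is assumed throughout that

$$\begin{aligned}
&\text{a) } f \text{ is continuous, and } x^Tf(x)<0 \text{ for } x\ne0,\\
&\text{b) } f \text{ is Lipschitz continuous near } 0 \text{ and differentiable at } 0,\\
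&\text{c) } x^Tf'(0)x\le -a|x|^2 \text{ for all } x .
\end{aligned}\tag{1.2}$$

Under these assumptions only boundedness is in doubt, as the following standard lemma shows (cf. Robbins and Siegmund (1971)).

**Lemma 1.1.** If $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, then $x_n\to0$ with probability one (w.p.1) on the event that $\{x_n\}$ is bounded.

*Proof.* Stop the process when it leaves a ball of radius $r$. For a suitable constant $C_r$, the stopped version of

$$|x_n|^2-2\sum_{k\le n}\gamma_kx_{k-1}^Tf(x_{k-1})+C_r\sum_{k>n}\gamma_k^2$$

is a nonnegative supermartingale, and so it converges. If the ball is never left, it follows that $\sum\gamma_k|x_{k-1}^Tf(x_{k-1})|<\infty$ and that $|x_n|$ converges. By (1.2a) the limit is zero. □

### 1.2. A Measure of Accuracy.

The gains are said to **keep the rate** for $f$ and $x_0$ if $x_n\to0$ w.p.1 and $\sqrt n\,x_n$ is bounded in probability. To measure the constant in the rate, put

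$$J=\frac{a^2}{m\sigma^2}\ \sup_{L>0}\ \limsup_{n\to\infty}E\min\big(n|x_n|^2,L\big) \tag{1.3}$$

if $x_n\to0$ w.p.1, and $J=\infty$ otherwise. Because of the truncation, a lower bound on $J$ cannot be caused by errors whose probability tends to zero. If $J<\infty$, the rate is kept. For $f(x)=-ax$, the classical optimal gains $1/(an)$ give $J=1$.

Dividing $f$ and $e_n$ by $a$ and multiplying the gains by $a$ changes neither $x_n$ nor $J$. **All proofs are therefore written for $a=1$.**

## 2. EARLIER BOUNDEDNESS CONDITIONS.

### 2.1. Conditions on the Regression Function.

Blum (1954) and Gladyshev (1965) prove convergence w.p.1 when $f$ grows at most linearly. Sacks (1958) proves asymptotic normality under a bound of the same kind. Ljung (1974, Section 2.3) surveys the boundedness criteria. His Example 2.1 shows divergence for $f(x)=-x^3$ and $\gamma_n=1/n$, and he concludes that the restriction has to be put on $f$ and not on the gains.

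Hutzenthaler, Jentzen and Kloeden (2011) show that the same overshooting makes the moments of Euler's method diverge. Without a global Lipschitz condition, Patel, Zhang and Tian (2021) prove that stochastic gradient iterates either approach stationarity or diverge. Patel and Berahas (2022) construct divergent examples with diminishing gains.

### 2.2. Modified Algorithms.

Fast growth can be handled by letting the correction depend on the current state. Examples are projection (Ljung (1974), Section 5.2), expanding truncations (Chen and Zhu (1986)) and scaling (Andradóttir (1996)). Alimisis, Islamov and Lucchi (2025) use increasing gains computed from the current loss, and compare them with lower bounds for constant gains.

### 2.3. Lower Bounds over All Gains.

Ge et al. (2019) show, for ill conditioned linear least squares problems, that every gain sequence gives a suboptimal error infinitely often. That loss is unrelated to the growth of $f$.

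None of these works identifies the growth at which the rate $n^{-1/2}$ becomes unattainable for (1.1), and I know of no earlier result that does. The lower bounds below hold for all positive gain sequences and are matched by constructions.

## 3. THE VECTOR CASE.

### 3.1. An Informal Argument.

Suppose that $|f(x)|\approx M|x|\log|x|$ and that $f(x)$ is almost perpendicular to $x$. One step then increases $u=\log|x|$ by about $\frac12\log(1+\gamma_n^2M^2u^2)$.

For large $M$, the steps needed to reach the variance $1/N$ near the root carry a remote trajectory out to $u\approx N\log M$. To halt it there, the remaining sum of squared gains must be at most of order $1/(M^2N\log M)$. The algorithm must therefore nearly stand still until time $M^2N\log M$. This suggests the loss factor $M^2\log M$.

### 3.2. The Growth Limit.

Let $g$ be positive, continuous and nondecreasing on $[0,\infty)$, with $g(u)\to\infty$. Let $F(g)$ be the class of functions that satisfy (1.2) and

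$$|f(x)|\le|x|\,g(\log|x|)$$

outside some ball, which may depend on $f$. Define

$$J^*=\inf_{\{\gamma_n\}}\ \sup_{f\in F(g),\ x_0}J,\qquad M=\liminf_{u\to\infty}\frac{g(u)}{au}.$$

**Theorem 3.1.** Let $m\ge2$.

a) If $M<\infty$, one nonincreasing gain sequence keeps the rate for all $f\in F(g)$ and all $x_0$. With absolute constants $c_1,c_2>0$,

$$c_1\,(1+M^2\log^+M)\le J^*\le c_2\,(1+M^2\log^+M).$$

If $M<2/\pi$, then $J^*=1$.

b) If $M=\infty$, there is one $f\in F(g)$ for which no gain sequence keeps the rate from any initial value.

The next two sections prove the theorem. Section 3.3 is valid also for $m=1$.

### 3.3. Construction of the Gains.

*Boundedness.* Let $M'>M$ and take $U_k\to\infty$ with $g(U_k)\le \ell_k:=M'U_k$. Fix $f\in F(g)$. The ratio $|f(x)|/|x|$ is bounded on bounded sets. Hence, for large $k$, we have $|f(x)|\le\ell_k|x|$ on the ball $|x|\le e^{U_k}$, and also $m\sigma^2\le\ell_k^2$. While $x_{n-1}$ is in this ball, (1.2a) gives

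$$E\big(1+|x_n|^2\mid x_{n-1}\big)\le(1+\gamma_n^2\ell_k^2)(1+|x_{n-1}|^2).$$

The maximal inequality for nonnegative supermartingales yields

$$P\big(\sup_n|x_n|>e^{U_k}\big)\le(1+|x_0|^2)\exp\Big(-2U_k+\sum_n\log(1+\gamma_n^2\ell_k^2)\Big). \tag{3.1}$$

If $M<2/\pi$, take $M'<2/\pi$ and $\gamma_n=1/n$. The sum in (3.1) is at most $\int_0^\infty\log(1+\ell_k^2/t^2)\,dt=\pi M'U_k$, so the bound tends to zero.

For general finite $M$, put

$$M'=M+3,\qquad \Lambda=20\log M',\qquad R=\lceil 2M'^2\Lambda\rceil,\qquad N_k=\lceil U_k/\Lambda\rceil .$$

Thin out $\{U_k\}$ so that $N_{k+1}\ge kRN_k$, and choose

$$\gamma_n=\begin{cases}1/(RN_k)&\text{if }N_k<n\le RN_k\text{ for some }k,\\ 1/n&\text{otherwise.}\end{cases}\tag{3.2}$$

This sequence is nonincreasing, and $1/(Rn)\le\gamma_n\le1/n$.

Since $\sum_{n>N_k}\gamma_n^2\le2/(RN_k)$, the terms with $n>N_k$ contribute at most $U_k$ to the sum in (3.1). Since $\ell_k/N_k\le M'\Lambda$ and $\Lambda\ge20$, the others contribute at most

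$$\sum_{n\le N_k}\Big[\log(1+M'^2\Lambda^2)+2\log\frac{N_k}{n}\Big]\le N_k\,(2\log M'+2\log\Lambda+3)\le0.55\,\Lambda N_k .$$

The whole sum is thus at most $1.55\,U_k+\Lambda$, and (3.1) again tends to zero. For both choices of gains, Lemma 1.1 gives $x_n\to0$ w.p.1.

*Accuracy.* Fix $b\in[3/2,2)$. If $\rho$ is small and $n_0$ is large, then $|x+\gamma_nf(x)|^2\le(1-b\gamma_n)|x|^2$ for $|x|\le\rho$ and $n>n_0$. Put

$$q_n=\frac{n}{m\sigma^2}\,E\big(|x_n|^2;\ |x_j|\le\rho\text{ for }n_0\le j\le n\big).$$

The probability that $|x_j|>\rho$ for some $j\ge n_0$ tends to zero as $n_0\to\infty$. Any bound on $\limsup q_n$ that is independent of $n_0$ is therefore a bound on $J$.

At a step with $\gamma_n=1/n$,

$$q_n-\frac1{b-1}\le\Big(1-\frac{b-1}n\Big)\Big(q_{n-1}-\frac1{b-1}\Big). \tag{3.3}$$

For the gains $1/n$, letting $b\to2$ gives $J\le1$.

For the gains (3.2), take $b=3/2$. When $N_k<n\le RN_k$ we have $q_n\le Rq_{N_k}+1$. Between $RN_k$ and $N_{k+1}$ the inequality (3.3) applies, and the product of its factors tends to zero as $k\to\infty$. Hence $\limsup q_{N_k}\le2$, and $J\le2R+1$. This proves the upper bounds.

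### 3.4. An Extremal Example.

**Example 3.1 – A rotating field.** Write $x=(z,x'')$, where the complex number $z$ represents the first two coordinates. Let

$$f(x)=\big([-1+i\omega(\log|z|)]\,z,\ -x''\big), \tag{3.4}$$

where $\omega(u)=\frac12\min(u,1)\,g(u)$ for $u>0$, and $\omega(u)=0$ otherwise. Then $f\in F(g)$, and $f(x)=-x$ in the unit ball.

This is Example 6.3 of Ljung (1974) with a frequency that increases with the amplitude. Every solution of $\dot x=f(x)$ satisfies $|x(t)|=e^{-t}|x(0)|$, whatever $g$ is. □

For a given $n_0$, let

$$v_{n_0}=0,\qquad v_n=(1-\gamma_n)^2v_{n-1}+\gamma_n^2 . \tag{3.5}$$

Thus $\sigma^2v_n$ is the variance of each coordinate of the linear algorithm started at time $n_0$.

**Lemma 3.1.** There are absolute constants $M_0,c_0>0$ with the following property. Suppose that $\omega(u)\ge M_1u$ for large $u$, where $M_1\ge M_0$. Suppose also that $nv_n\le V$ for large $n$, where $1\le V\le c_0M_1^2\log M_1$. Then, in Example 3.1, $|x_n|\to\infty$ with positive probability.

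Appendix A contains the proof.

To finish the proof of Theorem 3.1, assume that $x_n\to0$ w.p.1 in Example 3.1. Given $\varepsilon>0$, choose $n_0$ so that, with probability at least $1-\varepsilon$, $|x_n|\le1$ for all $n\ge n_0$. On this event $x_n$ coincides with the linear algorithm started from $x_{n_0}$.

By the inequality of Anderson (1955), a shift cannot increase the probability that a centred normal vector lies in a centred ball. With $Z\sim N(0,I)$ it follows that

$$P(|x_n|>r)\ge P(\sigma\sqrt{v_n}\,|Z|>r)-\varepsilon\qquad\text{for all }r>0 . \tag{3.6}$$

Suppose that $J<V<\infty$. Choose first $L$ and then $\varepsilon$ so that

$$E\min(V\sigma^2|Z|^2,L)-\varepsilon L>m\sigma^2J .$$

Integration of (3.6) shows that $nv_n\le V$ for large $n$.

Minimizing (3.5) over $\gamma_n$ gives $1/v_n\le1/v_{n-1}+1$ for $n>n_0+1$, so $V\ge1$. Hence $J\ge1$. If $3M_0\le M<\infty$, Lemma 3.1 with $M_1=M/3$ gives in addition $J\ge c_0M_1^2\log M_1$. Part a) follows.

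Finally let $M=\infty$. If $\sqrt n\,x_n$ is bounded in probability, (3.6) with $\varepsilon=1/4$ shows that $nv_n$ is bounded. Lemma 3.1 now applies with arbitrarily large $M_1$ and contradicts convergence. This proves b). □

## 4. THE SCALAR CASE.

In this chapter $m=1$, $f'(0)=-a$, and the gains may be designed for one given $f$. Assume that, for $|x|\ge x_*$,

$$f(x)=-x\,e^{G(\log|x|)},$$

where

$$\begin{aligned}
&\text{a) } G \text{ is concave and continuously differentiable,}\\
&\text{b) } h(x)=x\,e^{G(\log x)} \text{ is convex for } x\ge x_*,\\
&\text{c) } \liminf_{u\to\infty} uG'(u)>1,\\
&\text{d) } uG'(u)/G(u)\to\theta\in[0,1]\ \text{ as } u\to\infty .
\end{aligned}\tag{4.1}$$

These conditions cover the tails $x(\log x)^\beta$ with $\beta>1$, the tails $x^p$ with $p>1$, and a wide range in between. They imply $G(u)=u^{\theta+o(1)}$.

The gains $1/(an)$ fail for all these functions. Indeed, $e^{G(u)}\ge u^\beta$ for some $\beta>1$ and large $u$. If $n$ is large, $\log|x_{n-1}|\ge n$ and $|\gamma_ne_n|\le1$, it follows that $\log|x_n|\ge n+1$. With positive probability this goes on for ever.

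### 4.1. An Informal Argument.

On the line, a gain that is negligible near the root can have a large effect far away. The gain $X/h(X)$ sends the point $X$ to the root. The Newton gain $1/h'(X)$ compresses an interval whose upper end is $X$. A bundle of escaping trajectories can thus be compressed and then returned in one step.

The cost depends on the width of the bundle in the variable $u=\log|x|$. An ordinary step moves the bundle by about $G(u)$, and the width grows in proportion to $G(u)$. A compressing step removes a width of order $\log u$. The total relative width that can be removed is therefore of order

$$\sum_n\frac{\log u_n}{G(u_n)}\approx\int\frac{\log u}{G(u)^2}\,du .$$

Arbitrarily wide bundles have to be returned, so this quantity should be infinite.

### 4.2. An Integral Test.

**Theorem 4.1.** Let the scalar function $f$ satisfy (1.2) with $f'(0)=-a$, and (4.1). Consider

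$$\int^\infty\frac{\log u}{G(u)^2}\,du . \tag{4.2}$$

a) If (4.2) diverges, there are gains $0<\gamma_n\le2/(an)$, depending only on $f$ and $\sigma$, such that for every $x_0$

$$x_n\to0\ \text{ w.p.1},\qquad \sqrt n\,x_n\to N(0,\sigma^2/a^2)\ \text{ in distribution.}$$

b) If (4.2) converges, no gain sequence keeps the rate from any initial value.

In contrast to the vector case, either the classical variance is attainable or the rate itself is lost.

**Example 4.1.** Let, for large $|x|$,

$$|f(x)|=|x|\exp\Big(\sqrt{\log|x|}\;(\log\log|x|)^s\Big).$$

Then (4.1) holds, and the integrand in (4.2) is $(\log u)^{1-2s}/u$. The rate can be kept if and only if $s\le1$. In particular, the growth $|x|(\log|x|)^{\sqrt{\log|x|}}$ causes no asymptotic loss. □

### 4.3. Necessity.

Let $K^*(n)$ be the number of $k\le n$ with $\gamma_k\ge k^{-2}$. The first lemma uses the two-point argument familiar from statistical lower bounds.

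**Lemma 4.1.** If the rate is kept, then $\liminf K^*(n)/n>0$.

*Proof.* Let $\tilde f$ have a global Lipschitz constant $L$ and agree with $f$ on $[-\rho,\rho]$. Choose $n_0\ge1$ so that $L\sum_{k>n_0}k^{-2}\le1/4$ and

$$P(|x_k|\le\rho\text{ for all }k\ge n_0)\ge0.9 .$$

Let $\tilde x_k$ be generated by (1.1), with $f$ replaced by $\tilde f$ after time $n_0$.

Fix $t>0$. Let $x'_k$ be generated in the same way from the noise $e_k+b_k$. Here $b_{n_0}=t/\gamma_{n_0}$,

$$b_k=\tilde f(\tilde x_{k-1})-\tilde f(x'_{k-1})\qquad\text{if }k>n_0\text{ and }\gamma_k\ge k^{-2},$$

and $b_k=0$ otherwise.

The difference $x'_k-\tilde x_k$ equals $t$ at time $n_0$. Later it is unchanged when $\gamma_k\ge k^{-2}$, and it is otherwise multiplied by a factor within $Lk^{-2}$ of one. It therefore stays in $[3t/4,2t]$.

Each $b_k$ is a function of the earlier noise terms, and hence also of the earlier shifted ones. The relative entropy of the shifted noise up to time $n$, with respect to the original noise, is thus

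$$\frac1{2\sigma^2}E\sum_{k\le n}b_k^2\le\frac{t^2}{2\sigma^2}\big(\gamma_{n_0}^{-2}+4L^2K^*(n)\big).$$

Suppose that $K^*(n)/n\to0$ along a subsequence. For any $r>0$, take $t=4r/\sqrt n$. By Pinsker's inequality, the total variation distance between the laws of $\tilde x_n$ and $x_n'$ tends to zero along the subsequence.

The events $\sqrt n|\tilde x_n|\le r$ and $\sqrt n|x'_n|\le r$ are disjoint, so each has probability at most $1/2+o(1)$. Consequently $P(\sqrt n|x_n|\le r)\le0.6+o(1)$ along the subsequence. Since $r$ is arbitrary, the rate is not kept. □

**Lemma 4.2.** Suppose that (4.2) converges, that $\gamma_n\to0$ and that $\liminf K^*(n)/n>0$. Then every sufficiently large $n_0$ has the following property. For any numbers $|w_n|\le1$, $n>n_0$, the solution of

$$x_n=x_{n-1}+\gamma_nf(x_{n-1})+w_n \tag{4.3}$$

satisfies $|x_n|\to\infty$ for a set of values $x_{n_0}$ of positive Lebesgue measure.

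Appendix B contains the proof.

*Proof of Theorem 4.1 b).* Suppose that the rate is kept. Given the past, $x_n$ is normal with variance $\sigma^2\gamma_n^2$, so $\gamma_n\to0$. Then (1.1) shows that $\gamma_ne_n\to0$ w.p.1.

For large $n_0$, the event that $|\gamma_ne_n|\le1$ for all $n>n_0$ thus has positive probability. The variable $x_{n_0}$ is independent of the later noise and has a positive density. By Lemmas 4.1 and 4.2 and Fubini's theorem, $P(|x_n|\to\infty)>0$. This is a contradiction. □

### 4.4. Sufficiency.

Each step will be either *ordinary* or *special*. An ordinary step has the gain $\gamma_n=1/K(n)$, where $K(n)$ counts the ordinary steps up to and including time $n$.

For large $N$, define $r_N$ by $h(r_N)/r_N=3N/4$. Then $r_N\to\infty$, and for large $N$

$$0<-f(x)/x\le N\qquad\text{when }0<|x|\le r_N+1 . \tag{4.4}$$

**Lemma 4.3.** Suppose that (4.2) diverges, and let $0<\varepsilon\le0.1$. There is a number $n(\varepsilon)$ with the following property. Let the steps up to a time $N\ge n(\varepsilon)$ be given, with $K(N)\ge0.9N$, and let $\nu$ be a probability measure on $R$. Then the steps can be continued to a finite time $N'$ so that:

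a) For $N<n\le N'$, we have $\gamma_n\le2/n$, and at most $3\varepsilon n$ steps in $(N,n]$ are special. The new special gains have sum at most $\varepsilon$.

b) There is a Borel set $A$ with $\nu(A)\ge1-2\varepsilon$ such that every solution of (4.3) with $x_N\in A$ and all $|w_n|\le1$ visits $[-r_N,r_N]$ during $[N,N']$.

Appendix C contains the proof.

*Proof of Theorem 4.1 a).*

*Step 1: The gains.* Consider a reference process that starts at time 1 from a standard normal variable, independent of the noise. Let $\varepsilon_k=2^{-k}/10$.

In stage $k$, take ordinary steps until a time $N_k\ge n(\varepsilon_k)$ at which at most $\varepsilon_kN_k$ steps have been special. Then apply Lemma 4.3, with $\nu$ equal to the law of the reference process at time $N_k$. The resulting sequence satisfies

$$\gamma_n\le2/n,\qquad K(n)/n\to1,\qquad\sum_{n\text{ special}}\gamma_n<\infty . \tag{4.5}$$

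*Step 2: Convergence.* Write $N=N_k$. By (4.4), $|x+\gamma_nf(x)|\le|x|$ when $n>N$ and $|x|\le r_N+1$.

The function $W(x)=\max(|x|-r_N,0)^2$ satisfies $W(x+w)\le W(x)+W'(x)w+w^2$. As long as $|x_{n-1}|\le r_N+1$, it follows that

$$E\big(W(x_n)\mid x_{n-1}\big)\le W(x_{n-1})+\sigma^2\gamma_n^2 .$$

By optional stopping, a process that visits $[-r_N,r_N]$ at or after time $N$ later leaves $[-r_N-1,r_N+1]$ with probability at most $4\sigma^2/N$. Also, $|\gamma_ne_n|>1$ for some $n>N$ with probability at most $4\sigma^2/N$.

The reference process is thus unbounded with probability at most $2\varepsilon_k+8\sigma^2/N_k$, for every $k$. Hence the algorithm is bounded w.p.1 for Lebesgue almost every $x_1$. For any $x_0$, the variable $x_1$ has a density and is independent of the later noise. Lemma 1.1 now gives $x_n\to0$ w.p.1.

*Step 3: The limit law.* Let $\xi_0=0$ and $\xi_n=(1-\gamma_n)\xi_{n-1}+\gamma_ne_n$. Put $p_n=K(n)^2E\xi_n^2/\sigma^2$. An ordinary step gives $p_n=p_{n-1}+1$, and a special step gives

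$$(1-\gamma_n)^2p_{n-1}\le p_n\le p_{n-1}+4 .$$

By (4.5), $p_n/n\to1$. Since $\xi_n$ is normal, $\sqrt n\,\xi_n\to N(0,\sigma^2)$ in distribution.

Let $0<\varepsilon\le1/4$, and choose $\rho$ so that $|f(x)+x|\le\varepsilon|x|$ for $|x|\le\rho$. Let $\Omega$ be the event that $|x_n|\le\rho$ for all $n\ge n_0$. On $\Omega$,

$$|x_n-\xi_n|\le(1-\tfrac34\gamma_n)|x_{n-1}-\xi_{n-1}|+\varepsilon\gamma_n|\xi_{n-1}| .$$

The ordinary steps alone give $\prod_{j<i\le n}(1-\frac34\gamma_i)\le C(j/n)^{3/4}$. Therefore

$$E(|x_n-\xi_n|;\Omega)\le O(n^{-3/4})+C'\varepsilon n^{-1/2},$$

where $C'$ does not depend on $\varepsilon$ or $n_0$. Since $P(\Omega)\to1$ as $n_0\to\infty$, it follows that $\sqrt n(x_n-\xi_n)\to0$ in probability. □

## 5. SUMMARY AND DISCUSSION.

The linear bound in the classical boundedness conditions can be relaxed through the choice of gains, and the rate $n^{-1/2}$ sets a definite limit to this.

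In dimension two or more, a bound on $|f|$ can be raised to order $|x|\log|x|$ and no further. The gains (3.2) are explicit and use only $a$ and this bound. The obstruction remains even when $f$ is known and the associated differential equation is globally exponentially stable.

For a known scalar function satisfying (4.1), the limit is given by the test (4.2). The gains of Theorem 4.1 a) use the tail of $f$ with very high precision. Their role is to show that the lower bound is exact, and they are not proposed for practical use.

The results concern the last iterate, scalar gains and additive normal noise. The constants $c_1$, $c_2$ and $2/\pi$ are not claimed to be the best possible. For $m=1$, the exact limit for one gain sequence serving a whole class $F(g)$ is not determined here.

## APPENDIX A.

### Proof of Lemma 3.1.

*Step 1: Gains of intermediate size must occur.* Choose $n_1>n_0$ so that

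$$\gamma_n^2\le v_n\le V/n\le1/16\qquad\text{for }n\ge n_1 .$$

Let $t_k$ be the first $n\ge n_1$ with $v_n\le4^{-k}$. Take $k$ large and write $I=4^k$. Since $v_n\ge\frac9{16}v_{n-1}$,

$$v_{t_k}>\frac1{2I},\qquad v_{t_{k+1}}\le\frac1{4I},\qquad t_k<t_{k+1}\le5VI .$$

Put $\bar v_n=\min(v_n,1/I)$. From (3.5), $v_n\ge\bar v_{n-1}-\gamma_n(2/I-\gamma_n)$. Thus $\bar v_n$ can decrease only when $\gamma_n\le2/I$, and then by at most $2\gamma_n/I$.

In the block $t_k<n\le t_{k+1}$, the gains not exceeding $2/I$ must therefore have sum at least $1/8$. Those below $1/(80VI)$ have sum at most $1/16$. Hence

$$\sum\Big\{\gamma_n:\ t_k<n\le t_{k+1},\ \ \frac1{80VI}\le\gamma_n\le\frac2I\Big\}\ge\frac1{16}. \tag{A.1}$$

*Step 2: These gains drive a remote trajectory outwards.* Let $u_n=\log|z_n|$ and $\varphi(s)=\frac12\log(1+s^2)$. We have $|1-\gamma+i\gamma\omega|^2\ge(1-\gamma)^2(1+\gamma^2\omega^2)$ for $\gamma\le1$. If $|\gamma_ne_n|\le1$ and $u_{n-1}\ge1$, this gives

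$$u_n\ge u_{n-1}+\varphi\big(\gamma_n\omega(u_{n-1})\big)-2\gamma_n-4e^{-u_{n-1}} . \tag{A.2}$$

Put $\lambda=(\log M_1)/1024$. Suppose that $u_{t_k}\ge2\lambda I$ and that $|\gamma_ne_n|\le1$ throughout the block. As long as $u_n\ge\lambda I$, the negative terms in (A.2) add up to at most

$$4V\sqrt{5I}+20VIe^{-\lambda I}.$$

For large $k$ this is less than $\lambda I$. By induction, $u_n\ge\lambda I$ in the whole block, and so $\omega(u_n)\ge M_1\lambda I$.

For the gains in (A.1), the number $s=\gamma_nM_1\lambda I$ lies between $M_1\lambda/(80V)$ and $2M_1\lambda$. Now $\varphi(s)/s\ge s/4$ for $s\le1$. For $s\ge1$ we have $\varphi(s)/s\ge\log(1+s)/(2s)$, and this bound is decreasing. The positive terms in (A.2) therefore add up to at least

$$\lambda I\,\min\Big(\frac{M_1^2\lambda}{5120\,V},\ \frac{\log(1+2M_1\lambda)}{64\,\lambda}\Big).$$

Choose $M_0$ so that $\log(1+2M_1\lambda)\ge\frac12\log M_1>0$ for $M_1\ge M_0$, and take $c_0=1/(1024\cdot40960)$. Then the minimum is at least 8, and

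$$u_{t_{k+1}}\ge9\lambda I\ge2\lambda\,4^{k+1}.$$

The argument can thus be repeated in all later blocks.

*Step 3: Positive probability.* Fix a large $k$. The event $u_{t_k}\ge2\lambda4^k$ has positive probability, since the noise is normal. The event that $|\gamma_ne_n|\le1$ for all $n>t_k$ is independent of it, and has positive probability because $\gamma_n^2\le V/n$. On their intersection $u_n\to\infty$. □

## APPENDIX B.

### Proof of Lemma 4.2.

Convergence of (4.2) implies $\theta\ge1/2$. Choose a large $u_0$ and a constant $\Gamma$ such that, for $u\ge u_0$,

$$G(u)\ge u^{1/3},\qquad\frac1u\le\frac{G(u)}{3u}\le G'(u)\le\frac{2G(u)}u,\qquad G'(u)\le\Gamma . \tag{B.1}$$

Then $G(2u)\le4G(u)$, and $\chi(u)=(\log u)/G(u)$ decreases to zero.

On $|x|\ge e^{u_0}$, introduce the measure

$$\mu(dx)=\frac{dx}{|x|\,G(\log|x|)} .$$

On each half line it equals $du/G(u)$. Its total mass is infinite, since $G(u)=O(u)$. The next lemma shows that no single gain can destroy much of this mass.

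**Lemma B.1.** Let $0<\gamma\le1$, $|w|\le1$, $B\ge4u_0$ and $S(x)=x+\gamma f(x)+w$. The set $\{\log|x|\ge B\}$ can be split into Borel sets $H$ and $D$ such that:

i) $\mu(H)\le16\chi(B)$.

ii) $\log|S(x)|\ge u-2\log u$ for $x\in D$, where $u=\log|x|$.

iii) $\mu(D\cap S^{-1}A)\le\mu(A)+8\chi(B)$ for every Borel set $A$.

*Proof.* Put $T(x)=x+\gamma f(x)$ and $\zeta(u)=G(u)+\log\gamma$. Then

$$\log|T(x)|=\psi(u):=u+\log|1-e^{\zeta(u)}| .$$

Let $v$ be the smallest $u\ge B/2$ with $\zeta(u)\ge0$. Let $H$ be the part of $\{u\ge B\}$ where $|u-v|\le2\log v$, and let $D$ be the rest. Counting both half lines,

$$\mu(H)\le\frac{8\log v}{G(\max(B,v/2))}\le16\chi(B).$$

*The upper branch, $u>v+2\log v$.* Here $\zeta(u)\ge G'(u)(u-v)\ge1/u$. Hence $\psi(u)\ge u-\log u>v$. Furthermore,

$$\psi'(u)=1+\frac{G'(u)}{1-e^{-\zeta(u)}}\ge1+G'(u).$$

Since $\gamma\le1$, we have $\psi(u)\le u+G(u)$. Concavity then gives $G(\psi(u))\le G(u)(1+G'(u))$. Thus

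$$\frac{\psi'(u)}{G(\psi(u))}\ge\frac1{G(u)} . \tag{B.2}$$

*The lower branch, $B\le u<v-2\log v$.* If this branch is not empty, then $v>B$ and $\zeta(v)=0$. Put $s=G(v)-G(u)$. Since $u_0$ is large, $u+24\le\min(v,2u)$, and (B.1) gives

$$s\ge24\,G'(u+24)\ge\frac{4G(u)}u\ge2G'(u)\ge\frac2u .$$

It follows that $u-\log u\le\psi(u)\le u<v$, and that

$$\psi'(u)=1-\frac{G'(u)}{e^s-1}\ge\frac12 .$$

Consequently

$$\frac{\psi'(u)}{G(\psi(u))}\ge\frac1{G(u)}-\frac{G'(u)}{(e^s-1)\,G(u)} . \tag{B.3}$$

Integrate the last term over the branch, using $s$ as the variable. When $s\le1$ we have $G(u)\ge G(v)/2$, and always $G(u)\ge G(B)$. The integral is therefore at most

$$\frac2{G(v)}\int_{2/v}^1\frac{ds}s+\frac1{G(B)}\int_1^\infty\frac{ds}{e^s-1}\le3\chi(B).$$

The function $\psi$ is strictly increasing on each branch, and the two images are separated by $v$. Since $T$ is odd on $D$, it is injective there. By (B.2), (B.3) and a change of variables,

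$$\mu(TA')\ge\mu(A')-6\chi(B)\qquad\text{for Borel sets }A'\subset D .$$

The set $TA'$ lies in $|x|\ge X:=e^{B/2}$. The density $p$ of $\mu$ decreases with $|x|$, so translation by $w$ reduces the measure of this set by at most

$$2\int_X^\infty[p(x)-p(x+1)]\,dx\le2p(X)\le2\chi(B).$$

Taking $A'=D\cap S^{-1}A$ gives iii). Finally, $|T(x)|\ge e^u/u$ on $D$, which gives ii). □

*A moving lower bound.* Choose $0<\delta\le1$ so that $K^*(n)\ge\delta n$ for large $n$. Put

$$\tau(u)=\int_{u_0}^u\frac{ds}{G(s)},\qquad\kappa=\frac1{2+\Gamma},$$

and define $B_n$ by $\tau(B_n)=\kappa\delta n/2$. Then $B_n\ge\kappa\delta n/2$. Since $\chi$ is decreasing,

$$\sum_{n\ge1}\chi(B_n)\le\frac2{\kappa\delta}\int_{u_0}^\infty\frac{\log u}{G(u)^2}\,du<\infty . \tag{B.4}$$

For $n>n_0$, apply Lemma B.1 to step $n$ of (4.3), with $B=B_{n-1}$. Denote the resulting map and sets by $S_n$, $H_n$ and $D_n$. Let $x_{n-1}\in D_n$ and $u=\log|x_{n-1}|$. If $n_0$ is large, two estimates hold.

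- By ii), the step decreases $\tau$ by at most $2\log u/G(u/2)\le8\chi(B_{n_0})\le\kappa\delta/2$.
- If $\gamma_n\ge n^{-2}$, then $\zeta(u)\ge G(u)-2\log n\ge\frac34G(u)$. The step then increases $u$ by at least $G(u)/2$. Since $G(u+G(u)/2)\le(1+\Gamma/2)G(u)$, it increases $\tau$ by at least $\kappa$.

Start with $\tau(\log|x_{n_0}|)\ge\kappa n_0$, and suppose that $x_{n-1}\notin H_n$ for all $n>n_0$. Induction shows that $x_{n-1}\in D_n$ and

$$\tau(\log|x_n|)\ge\kappa n_0+\kappa\,(K^*(n)-n_0)-\kappa\delta n/2\ge\tau(B_n).$$

Thus $|x_n|\to\infty$.

*The exceptional initial values.* For a horizon $j$, define $A_j=\emptyset$ and

$$A_{n-1}=H_n\cup(D_n\cap S_n^{-1}A_n),\qquad n_0<n\le j .$$

By the induction above, $A_{n_0}$ contains every starting value of the kind considered for which $x_{n-1}\in H_n$ for some $n\le j$. Lemma B.1 gives

$$\mu(A_{n_0})\le24\sum_{n\ge n_0}\chi(B_n).$$

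These sets increase with $j$, and by (B.4) their union has finite measure. The starting values with $\tau\ge\kappa n_0$ have infinite measure. The lemma follows. □

## APPENDIX C.

### Proof of Lemma 4.3.

Divergence of (4.2) implies $\theta\le1/2$. Enlarge $x_*$ and choose $\beta\in(1,2)$ so that, for $u\ge\log x_*$,

$$\beta\log u\le G(u)\le u^{2/3},\qquad\frac\beta u\le G'(u)\le\frac{G(u)}u\le1 . \tag{C.1}$$

Put $T(x)=x+\gamma f(x)$. The main tool is the *Newton step at* $X=e^b$, which is the special step with

$$\gamma=\frac1{h'(X)}=\frac{e^{-G(b)}}{1+\eta},\qquad\eta=G'(b).$$

Since $h$ is convex, $T$ is then nondecreasing on $[x_*,X]$. On this interval,

$$\frac{T(x)}x=\frac{\eta+1-e^{-[G(b)-G(\log x)]}}{1+\eta}>0 . \tag{C.2}$$

Compression of an interval near the critical point of a map is also the idea behind scaled Newton–Schulz iterations; see Chen and Chow (2014).

The continuation has three phases. Phase 1 returns the trajectories at moderate distance. Phase 2 narrows the bundle of remote trajectories, and Phase 3 returns it. Below, "$N$ large" depends only on $f$ and $\varepsilon$.

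**Phase 1.** Let $q=\lceil1/\varepsilon\rceil$. One of the $q$ disjoint sets

$$\{2^iN<\log|x|<2^{i+1}N\},\qquad0\le i<q,$$

has $\nu$-measure at most $\varepsilon$. Put $U=2^iN$ for this $i$. Choose $B>2U$ with $\nu(\log|x|>B)\le\varepsilon$, and let

$$A=\{|x|\le e^U\}\cup\{2U\le\log|x|\le B\} .$$

Let $\Lambda=2^q/\varepsilon$ and $X_j=e^{U-j\Lambda}$. Take Newton steps at $X_0,X_1,\dots$ as long as $X_j>r_N$. For large $N$ there are at most $\varepsilon N$ of them. Each gain is at most $4/(3N)\le2/n$.

Put $\rho=\log r_N$, so that $\rho\le N^{1/\beta}$. For $u\ge\rho$, (C.1) gives $e^{-G(u)}\le e^{-G(\rho)}(\rho/u)^\beta$. The gains of this phase therefore have sum at most

$$\frac4{3N}\Big(1+\frac\rho{\beta-1}\Big),$$

which is below $\varepsilon/2$ for large $N$.

If $|x|\le X_j$, then (4.4) and (C.2) show that the next value has modulus at most

$$\max\big(x_*,\ X_jG'(\log X_j)\big)+1 .$$

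This is at most $X_{j+1}$ for large $N$, since $G'\to0$ and $r_N\to\infty$. The first part of $A$ is thus brought into $[-r_N,r_N]$.

If $\log|x|\ge2U$, each of these gains satisfies

$$\gamma\,e^{G(\log|x|)}\ge\frac{2^\beta}{1+G'(U)} .$$

For large $N$ this exceeds 2 by a fixed margin, so $|x|$ does not decrease, even with the disturbance. After Phase 1, the second part of $A$ therefore lies in a set $2U\le\log|x|\le B'$ with $B'$ finite.

**Two rules for shells.** A *shell* is a set $y\le\log|x|\le b$. Its *width* is $\ell=b-y$. Write $Y=e^y$ and $X=e^b$. For large $y$, the following rules give a new shell $[y',b']$, of width $\ell'$, that contains the image under (4.3).

*An ordinary step at a time $n\le y$.* Here $1/y\le\gamma\le1$, and the new modulus lies between $\gamma h(|x|)(1-2ye^{-G(y)})$ and $\gamma h(|x|)$. We may take

$$b'=b+G(b)+\log\gamma,\qquad y'=y+G(y)+\log\gamma-4ye^{-G(y)} .$$

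By concavity,

$$\ell'\le(1+G'(y))\,\ell+4ye^{-G(y)},\qquad G(y)-\log y-1\le y'-y\le G(y). \tag{C.3}$$

*A Newton step at $X$.* Take the new endpoints $Y'=T(Y)-1$ and $X'=T(X)+1$. We have $G(b)-G(y)\ge\log(b/y)$ and $1/b\le\eta\le1$. So (C.2) gives

$$\frac{T(Y)}Y\ge\frac{1+b-y}{2b}\ge\frac1{2y}.$$

Also $G(b)-G(y)\ge\eta\ell$, and hence

$$\frac{T(Y)}{T(X)}\ge e^{-\ell}\Big(1+\frac{1-e^{-\eta\ell}}\eta\Big). \tag{C.4}$$

It follows that $b'\le b$, that $y-\log y-1\le y'\le y$, and that

$$\ell'\le\ell-\log\Big(1+\frac{1-e^{-\eta\ell}}\eta\Big)+e^{-y/2}. \tag{C.5}$$

**Phase 2.** Start with the shell $[2U,B']$ and take ordinary steps. If $\theta>0$, insert a Newton step after every $q$-th of them. If $\theta=0$, insert none.

Let $[y_j,b_j]$, of width $\ell_j$, be the shell after $j$ ordinary steps and any Newton step that directly follows. Let $t_j$ be the corresponding time. With $c=(1-1/\beta)/2$ and $N$ large, the two rules give by induction

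$$y_j\ge t_j+1,\qquad cG(y_j)\le y_{j+1}-y_j\le G(y_j). \tag{C.6}$$

If $\theta>0$, they also give

$$y_{j+1}-y_j\ge G(y_j)-3\log y_j . \tag{C.7}$$

Moreover, $b_{j+1}\le b_j+b_j^{2/3}$, so $b_j=O(j^3)$. From here on, constants in estimates for $j\to\infty$ may depend on $N$ and $\nu$.

Put $\alpha=(\beta-1)/2$. We claim that, if Phase 2 is continued indefinitely, then

$$\ell_j\le j^{1-\alpha}\qquad\text{for infinitely many }j. \tag{C.8}$$

Let $P_j=\prod_{i<j}(1+G'(y_i))$. Concavity gives

$$\frac{G(y_{i+1})}{G(y_i)}\ge1+G'(y_{i+1})\,\frac{y_{i+1}-y_i}{G(y_i)} . \tag{C.9}$$

*The case $\theta=0$.* By (C.6), the right side of (C.9) is at least $(1+G'(y_{i+1}))^c$. Hence $P_j\le2G(y_j)^{1/c}=j^{o(1)}$. Then (C.3) gives

$$\ell_j\le P_j\Big(\ell_0+4\sum_{i<j}y_i^{1-\beta}\Big)\le j^{1-2\alpha+o(1)},$$

and (C.8) follows.

*The case $\theta>0$.* By (C.7) and (C.1), the right side of (C.9) is at least

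$$(1+G'(y_{i+1}))\Big(1-\frac{3\log y_i}{y_i}\Big).$$

By (C.6), $y_i$ grows at least like $i^{1+\theta/2}$, so $\sum(\log y_i)/y_i<\infty$. Consequently $P_j\le CG(y_j)$. The error terms $4ye^{-G(y)}$ and $e^{-y/2}$ in (C.3) and (C.5) are also summable.

Suppose that (C.8) fails. For large multiples $j$ of $q$, the Newton step that produces the $j$-th shell then starts with $\ell\ge j^{1/2}-1$ and $\eta\le j^{-1/3}$. Since

$$\frac{1-e^{-\eta\ell}}\eta\ge\frac12\min(\ell,1/\eta),$$

the logarithm in (C.5) is at least $\frac14\log j\ge\frac1{13}\log y_j$ for large $j$. Dividing the recursion for $\ell_j$ by $P_j$ and summing gives, with $c'>0$,

$$0\le\frac{\ell_j}{P_j}\le C'-c'\sum_{i\le j,\ q\mid i}\frac{\log y_i}{G(y_i)} . \tag{C.10}$$

For large $i$ the terms $(\log y_i)/G(y_i)$ decrease, and by (C.6)

$$\frac{\log y_i}{G(y_i)}\ge\int_{y_i}^{y_{i+1}}\frac{\log u}{G(u)^2}\,du .$$

Their sum therefore diverges, also along the multiples of $q$. This contradicts (C.10) and proves (C.8).

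**Phase 3.** End Phase 2 at an index $j$ satisfying (C.8), and put $t=t_j$. This time can be chosen as large as needed below. The shell satisfies

$$\ell\le t^{1-\alpha},\qquad t<y\le b\le Ct^3 .$$

Now take consecutive Newton steps. Each lowers $y$ by $O(\log t)$, so $y\ge t/2$ during the first $t^{1-\alpha/2}$ of them. Fewer steps than that will be needed.

Put $\delta=1-Y/X=1-e^{-\ell}$. Since $\eta\le1$, we have $(1-e^{-\eta\ell})/\eta\ge\delta$. By (C.5), the width decreases by at least $1/5$ per step while $\delta>1/4$. Thus $\delta\le1/4$ after at most $5t^{1-\alpha}+1$ steps.

Next, (C.4) gives $T(Y)/T(X)\ge1-\delta^2$, and therefore

$$X'-Y'\le\delta^2X'+2 .$$

At each step, either $X'-Y'\le4$ or $\delta'\le2\delta^2$. After $i$ steps of the second kind, $\delta\le2^{-2^i}$. Since $X\le e^{Ct^3}$, we reach $X-Y\le4$ in $O(\log t)$ further steps.

Finish with one special step with $\gamma=X/h(X)$. For $Y\le x\le X$, the bound $G'\le1$ gives

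$$0\le T(x)=x\big(1-e^{-[G(b)-G(\log x)]}\big)\le x\log(X/x)\le X-x\le4 .$$

By symmetry, the whole shell is mapped into $[-5,5]\subset[-r_N,r_N]$, including the disturbance. This proves b).

**Verification of a).** Phase 3 has at most $\varepsilon t$ steps when $t$ is large. Each phase thus contributes at most $\varepsilon n$ special steps up to time $n$. Hence

$$K(n)\ge n-0.1N-3\varepsilon n\ge n/2,$$

and the ordinary gains are at most $2/n$.

A special step at time $n$ in Phase 2 or 3 has $b\ge n/3$. Its gain is therefore at most $e^{-G(b)}\le(3/n)^\beta$. For large $N$, each of these gains is at most $2/n$, and their sum is at most $\varepsilon/2$. Together with the bounds of Phase 1, this proves a). □
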